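# Iterating the monotone rearrangement – from sorted data to isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression data are smoothed before they are rearranged, because sorting the raw responses is inconsistent. We ask what happens if, instead, a fraction $\nu$ of the pseudo-residuals is added to the fit and the result is rearranged again, until nothing changes. The fixed point is unique, equals the sorted data for $\nu=1$, and tends to isotonic regression as $\nu\to0$, with a sharp error bound. For an increasing regression function and i.i.d. errors with all moments we obtain its limit law at an interior point of positive slope. For $\nu=o(n^{-2/3})$ this is Chernoff's law. For $\nu$ of order $n^{-2/3}$ it is the law of the slope at zero of a convex function $G$ solving $(\Gamma-G)\,dG'=\lambda\,ds$, where $\Gamma$ is Brownian motion plus a parabola. For larger $\nu$ up to order $n^{-2/5}$, under two continuous derivatives and non-lattice errors, it is normal. The rate $n^{-2/5}$ is then reached without any smoothing step.

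AMS Classification: 62G08, 62G20, 62G30

Keywords and Phrases: Chernoff's distribution, isotonic regression, logarithmic barrier, monotone rearrangements, pseudo-residuals

## 1 Introduction

Consider the estimation of an increasing regression function $m$. Dette, Neumeyer and Pilz (2006) compute a kernel estimator and pass to a smoothed version of its increasing rearrangement. Birke and Neumeyer (2013) call the differences between the responses and this fit *pseudo-residuals*, and use the signal left in them to test monotonicity. If the kernel step is omitted, signal is left even for increasing $m$, since the sorted responses estimate the quantile function of the response rather than $m$. This suggests the following question.

*What is obtained if part of the pseudo-residuals is returned to the fit, the result is rearranged, and the two steps are repeated?*

Distribution theory for a single rearrangement was developed by Anevski and Fougères (2019) and, for flat targets, by Dette, Kroll and Volgushev (2026). Chernozhukov, Fernández-Val and Galichon (2009) compare rearrangement with isotonization and consider averages of the two. These results start from a consistent preliminary estimator. Isotonic regression needs none, but has only the rate $n^{-1/3}$ at points of positive slope (Brunk, 1970). The rate $n^{-2/5}$ is obtained by adding a kernel (Mammen, 1991) or a roughness penalty (Pal and Woodroofe, 2007). For kernel smoothing at the borderline bandwidth $n^{-1/3}$, see van der Vaart and van der Laan (2003). Refitting residuals with a small step is the idea of $L^2$-boosting (Bühlmann and Yu, 2003).

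The closest earlier work lies outside statistics. Our recursion is a special case of a scheme of Brenier (2013), whose limit for vanishing step size is a flow constrained to monotone functions. Brenier (2014) showed that combining rearrangement with oscillating perturbations produces diffusion. Both qualitative effects are therefore due to him. In regression the perturbation is the sampling noise. It is the same in every step, and its partial sums compete with the diffusion that it creates. We are not aware of a statistical analysis of the resulting fixed point.

The idea of our analysis is as follows. For isotonic regression, the product of the cumulated residuals and the increments of the fit is zero. For the iterated rearrangement it is approximately a positive constant, proportional to the step length and the error variance. Repeated sorting thus acts like a logarithmic barrier whose strength is set by the noise. We turn this into limit theorems at interior points of positive slope, for all step lengths up to order $n^{-2/5}$, under the assumptions of section 2. They yield a family of laws that connects Chernoff's distribution continuously with the normal distribution.

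Section 2 contains the model. Section 3 gives finite sample properties of the estimator and introduces the limit equation. The limit theorems are stated in section 4 and applied to confidence intervals in section 5. Section 6 concludes, and the proofs are collected in an appendix.

## 2 Model and assumptions

We observe
$$Y_i=m(i/n)+\varepsilon_i,\qquad i=1,\dots,n.$$
Random covariates are treated in Remark 4.5. Increasing means nondecreasing, and $\theta_I$ denotes the vector $\theta\in\mathbb R^n$ sorted in increasing order. The Euclidean norm is $\|\cdot\|$. We fix $x_0\in(0,1)$ and use the following conditions.

**(A1)** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**(A2)** The function $m:[0,1]\to\mathbb R$ is increasing. It is continuously differentiable near $x_0$, and $a=m'(x_0)>0$.

**(A3)** The function $m$ is twice continuously differentiable near $x_0$. The errors are non-lattice, that is, $E[e^{\mathrm i\omega\varepsilon_1}]\ne1$ for all $\omega\ne0$.

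## 3 The iterated rearrangement

For a step length $\nu\in(0,1]$ define
$$T_\nu\theta=\big(\theta+\nu(Y-\theta)\big)_I .$$
Let $p$ be the isotonic regression of $Y$, its Euclidean projection onto the increasing vectors.

**Theorem 3.1** *Let $Y\in\mathbb R^n$ be arbitrary.*

**(i)** *$T_\nu$ has a unique fixed point $q$, and $\|T_\nu^j\theta-q\|_\infty\le(1-\nu)^j\|\theta-q\|_\infty$ for all $\theta$. The map $Y\mapsto q$ is 1-Lipschitz in the maximum norm.*

**(ii)** *The pseudo-residuals $r=Y-q$ have nonnegative partial sums and total sum zero.*

**(iii)** *We have*
$$\|q-p\|^2\le\frac{\nu}{2-\nu}\,\|Y-p\|^2 .$$
*For no $\nu$ can the factor be replaced by a smaller one valid for all $n$ and $Y$.*

Thus $q$ moves from $Y_I$ to $p$ as $\nu$ decreases from one to zero. We write
$$\hat m_\nu(x)=q_{\lceil nx\rceil},\qquad \hat R_\nu(x)=\frac1n\sum_{i=1}^{\lceil nx\rceil}r_i,\qquad \ell=\sigma\sqrt{\nu/2}.$$
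Up to scaling, $\hat R_\nu$ is the counterpart of the marked pseudo-residual process which Birke and Neumeyer (2013) set aside as degenerate.

To motivate the limit, note that $q+\nu r$ is a permutation of $q$. Hence $\sum_i\varphi(q_i+\nu r_i)=\sum_i\varphi(q_i)$ for every $\varphi$. A formal second order expansion and summation by parts suggest
$$\hat R_\nu\,d\hat m_\nu\approx\ell^2\,dx .$$
For comparison, the minimizer of $\frac12\|Y-\theta\|^2-\ell^2\sum_k\log(\theta_{k+1}-\theta_k)$ satisfies $(\theta_{k+1}-\theta_k)\sum_{i\le k}(Y_i-\theta_i)=\ell^2$. We are led to the following notion.

**Definition 3.2** Let $\Gamma:\mathbb R\to\mathbb R$ be continuous and $\lambda\ge0$. A *$\lambda$-minorant* of $\Gamma$ is a convex function $G\le\Gamma$ on $\mathbb R$ whose left derivative satisfies $G'(s)\to\pm\infty$ as $s\to\pm\infty$ and
$$(\Gamma-G)\,dG'=\lambda\,ds\quad\text{as measures.}$$

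The definition allows $G$ to touch $\Gamma$, and $G'$ to jump there, even if $\lambda>0$.

**Lemma 3.3** *If $\Gamma(s)\ge s^2/4$ for large $|s|$, then $\Gamma$ has at most one $\lambda$-minorant.*

For such $\Gamma$ the $0$-minorant is the greatest convex minorant.

## 4 Main asymptotic results

Let $\nu=\nu_n$ and $\delta=(\sigma^2a/n)^{1/3}$, so that $\ell^2/\delta^2=\frac12(\sigma/a)^{2/3}n^{2/3}\nu$. Let $W$ be a standard two-sided Brownian motion.

**Theorem 4.1** *For each $\lambda\ge0$ the function $s^2/2+W(s)$ almost surely has a unique $\lambda$-minorant $G_\lambda$.*

**(i)** *Under (A1) and (A2), if $\ell^2/\delta^2\to\lambda\in[0,\infty)$, then*
$$\Big(\frac{\hat m_\nu(x_0)-m(x_0)}{\delta},\ \frac{a\hat R_\nu(x_0)}{\delta^2}\Big)\xrightarrow{\mathcal D}\big(G_\lambda'(0),\,-G_\lambda(0)\big).$$

**(ii)** *Under (A1)–(A3), if $n^{2/3}\nu\to\infty$ and $\nu=O(n^{-2/5})$, then*
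$$\sqrt{n\ell}\,\Big(\hat m_\nu(x_0)-m(x_0)-\ell^2\frac{m''(x_0)}{a^2}\Big)\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2a}{4}\Big),\qquad \frac{\hat R_\nu(x_0)}{\ell^2}\xrightarrow{P}\frac1a .$$

The variable $G_0'(0)$ is distributed as $2^{2/3}\arg\min_s\{W(s)+s^2\}$, which is the Chernoff limit of isotonic regression.

**Corollary 4.2** *The law of $G_\lambda'(0)$ is weakly continuous in $\lambda\in[0,\infty)$, and $2\lambda^{1/4}G_\lambda'(0)\xrightarrow{\mathcal D}N(0,1)$ as $\lambda\to\infty$.*

**Remark 4.3** The bias and variance in (ii) are those of a kernel estimator with kernel $\frac12e^{-|u|}$ and bandwidth $\ell/m'(x_0)$. This bandwidth is proportional to the noise level and inversely proportional to the local slope, although the algorithm estimates neither. For $\nu\asymp n^{-2/5}$ the error is $O_P(n^{-2/5})$.

**Remark 4.4** A positive slope is essential. Suppose that (A1) holds, $m$ is constant and $\nu\asymp n^{-2/5}$. The proof of Theorem 3.1(iii) shows that the root mean squared error of $q$ over the design is $\ell(1+o_P(1))$, which is of order $n^{-1/5}$.

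**Remark 4.5** Let the covariates be i.i.d. and independent of the errors, with distribution function $F_X$ and a positive, continuously differentiable density on $[0,1]$. Let $m$ be Lipschitz, and order the sample by the covariates. Then the limit laws for $\hat m_\nu$ hold with $m$ and $x_0$ replaced by $m\circ F_X^{-1}$ and $F_X(x_0)$.

Indeed, uniform order statistics are uniformly within $O_P(n^{-1/2})$ of $i/n$. By Theorem 3.1(i), the fit is therefore within $O_P(n^{-1/2})$ of the fit for the equidistant design. The point $x_0$ corresponds to an index $nF_X(x_0)+O_P(n^{1/2})$ independent of the errors, and our proofs allow such a displacement.

## 5 Confidence intervals

The variance in Theorem 4.1(ii) contains the unknown slope, and the cumulated pseudo-residuals estimate its reciprocal. Let $\hat\sigma^2=n^{-1}\|r\|^2$, and let $z_{1-\alpha/2}$ be the standard normal quantile.

**Corollary 5.1** *Under (A1)–(A3), if $n^{2/3}\nu\to\infty$ and $n^{2/5}\nu\to0$, the interval*
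$$\hat m_\nu(x_0)\pm z_{1-\alpha/2}\Big(\frac{\hat\sigma^3\sqrt{\nu/2}}{4n\hat R_\nu(x_0)}\Big)^{1/2}$$
*covers $m(x_0)$ with probability tending to $1-\alpha$.*

Its length is $o_P(n^{-1/3})$, and its computation needs only sorting and arithmetic.

## 6 Conclusion

Returning pseudo-residuals to the fit joins rearrangement and isotonization by a one-parameter family of estimators. At interior points of positive slope, the limit law changes from Chernoff's to the normal at step lengths of order $n^{-2/3}$, and the transition is described by $\lambda$-minorants. We have not studied a data-driven choice of $\nu$. By Remark 4.4 such a choice would have to take flat parts of $m$ into account.

## A Proofs

Write $m_i=m(i/n)$ and $v=q+\nu r$, so that $v_I=q$. The letter $C$ denotes constants not depending on $n$.

Put $\kappa=1/100$. Let $\Omega_n$ be the event that
$$\Big|\sum_{i\in I}\big(\psi(\varepsilon_i)-E\psi(\varepsilon_1)\big)\Big|\le n^\kappa|I|^{1/2}\tag{A.1}$$
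for all intervals $I$ of indices and all $\psi$ among $x$, $x^2$, $x^4$ and $I\{x\le y\}$, $y\in\mathbb R$. Under (A1), the Marcinkiewicz–Zygmund and Dvoretzky–Kiefer–Wolfowitz inequalities and a union bound give $P(\Omega_n^c)=O(n^{-2})$. On $\Omega_n$ we have $\|\varepsilon\|_\infty\le n^\kappa$, and summation by parts gives
$$|\langle\theta,\varepsilon\rangle|\le3\|\theta\|_\infty n^{1/2+\kappa}\quad\text{for increasing }\theta.\tag{A.2}$$

### A.1 Proofs for section 3

**Proof of Theorem 3.1.** Sorting does not increase Euclidean or maximum distances. Hence $T_\nu$ is a contraction with factor $1-\nu$. The fixed points for data $Y$ and $\tilde Y$ satisfy
$$\|q-\tilde q\|_\infty\le(1-\nu)\|q-\tilde q\|_\infty+\nu\|Y-\tilde Y\|_\infty .$$
This proves (i). Part (ii) holds because $q_1,\dots,q_k$ are the $k$ smallest entries of $v$.

Since $q$ is increasing, $\langle q-p,Y-p\rangle\le0$. Therefore
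$$\|q-p\|^2\le\|v-p\|^2\le(1-\nu)^2\|q-p\|^2+\nu^2\|Y-p\|^2,$$
which is the inequality in (iii).

For sharpness take $Y=\varepsilon\in\Omega_n$ and $\nu\ge cn^{-2/5}$ for some $c>0$. From $\max q=\max v\le(1-\nu)\max q+\nu\max Y$ and its analogue for minima, the entries of $q$ lie between $\min Y$ and $\max Y$. The same is true of $p$. By (A.2), both $\langle q,\varepsilon\rangle$ and $\|p\|^2=\langle p,\varepsilon\rangle$ are $o(n\nu)$. The identity $\|q\|^2=\|(1-\nu)q+\nu\varepsilon\|^2$ now yields $\|q\|^2\sim n\sigma^2\nu/(2-\nu)$. Thus $\|q-p\|^2/\|Y-p\|^2\sim\nu/(2-\nu)$. □

**Proof of Lemma 3.3.** Let $G_1,G_2$ be $\lambda$-minorants, $R_j=\Gamma-G_j$ and $D=G_1-G_2$. On the open set $\{D>0\}$ we have $R_2>R_1\ge0$ and
$$R_2\,dG_2'=R_1\,dG_1'\le R_2\,dG_1'.$$
So $D$ is convex on each component of this set, and $D_+$ is convex on $\mathbb R$.

If $D_+$ is a positive constant, then $G_1'=G_2'$ and $D\,dG_1'=0$. This is impossible, because $G_1'$ is not constant.

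If $D_+$ is not constant, it grows at least linearly in one direction, say as $s\to\infty$. Then $R_2(s)\ge cs$ eventually, so $G_2'(s)=O(\log s)$. It follows that $R_2(s)\ge s^2/8$ eventually. But then $G_2'$ is bounded above, a contradiction.

Hence $D\le0$, and $D=0$ by symmetry. □

### A.2 Auxiliary results

Define
$$R(t)=\int_0^tr_{\lceil nx\rceil}\,dx\ge0,\qquad F(c)=\frac1n\#\{i:q_i\le c\},\qquad J(c)=R(F(c)).$$
With $y_-=\max(-y,0)$, let $\chi(u,w)=(u+w)_+$ for $u\le0$ and $\chi(u,w)=(u+w)_-$ for $u>0$. Then $o_i(c)=\chi(q_i-c,\nu r_i)$ is the amount by which the step from $q_i$ to $v_i$ overshoots the level $c$.

**Lemma A.1** *For every $c$ we have $J(c)=(n\nu)^{-1}\sum_io_i(c)$ and*
$$\int_{-\infty}^cJ=\frac{\nu}{2n}\sum_ir_i^2I\{q_i\le c\}-B(c),\qquad B(c)=\frac1{2n\nu}\sum_i\operatorname{sgn}(r_i)\,o_i(c)^2 .$$

**Proof.** We have $o_i(c)=(v_i-c)_--(q_i-c)_-+\nu r_iI\{q_i\le c\}$. The first two terms cancel in the sum over $i$, because $v$ is a permutation of $q$. The graph of $o_i$ is a right triangle over the interval between $q_i$ and $v_i$. Consequently
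$$2\int_{-\infty}^co_i=\nu^2r_i^2I\{q_i\le c\}-\operatorname{sgn}(r_i)\,o_i(c)^2,$$
which gives the second identity. □

In the rest of this subsection (A1) and (A2) hold, and $\nu$ is as in one of the two parts of Theorem 4.1. We argue deterministically along a sequence of error vectors in $\Omega_n$. In particular $\|r\|_\infty<n^{2\kappa}$ for large $n$.

**Lemma A.2** *We have $n^{-1}\sum_i(q_i-m_i)^2\to0$. There is an interval $U$ around $x_0$ on which $m'\ge a/2$ and $\max_{i/n\in U}|q_i-m_i|\to0$. For index intervals $I\subset nU$,*
$$\Big|\sum_{i\in I}(r_i^2-\sigma^2)\Big|\le C\Big(n^\kappa|I|^{1/2}+|I|\max_{i\in I}|q_i-m_i|\Big).\tag{A.3}$$

**Proof.** Theorem 3.1 gives $\|q-p\|^2\le\nu\|\varepsilon\|^2=o(n)$. The projection inequality and (A.2) give $\sum_i(p_i-m_i)^2\le\sum_i\varepsilon_i(p_i-m_i)=o(n)$. Monotonicity of $q$ and continuity of $m$ near $x_0$ then imply local uniform convergence. For (A.3), expand $r_i^2=(\varepsilon_i+m_i-q_i)^2$ and use (A.1) together with $|\varepsilon_i|\le1+\varepsilon_i^2$. □

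It follows that $F(c_n)\to x_0$ whenever $c_n\to m(x_0)$.

We now rescale around an index $k=k_n$ with $t_n=k/n\to x_0$, and put $c_n=m(t_n)$. The scale is $\tau=\delta$ in case (i) and $\tau=\ell$ in case (ii). Set
$$N=\frac{n\tau}{a},\qquad\gamma=\frac{\sigma}{\tau\sqrt N},\qquad\lambda_n=\frac{\ell^2}{\tau^2}.$$
In case (i), $\gamma=1$. In case (ii), $\lambda_n=1$, $\gamma\to0$ and $\ell=O(\gamma)$. In both cases $N^{-1}=O(n^{-2/3})$.

For $s\in D_n=[-k/N,(n-k)/N]$ let $i(s)=\lceil k+Ns\rceil$ and
$$\Gamma_n(s)=\frac1\tau\int_0^s(Y_{i(y)}-c_n)\,dy,\qquad G_n(s)=\Gamma_n(s)-\frac a{\tau^2}R\Big(t_n+\frac{\tau s}{a}\Big),$$
$$W_n(s)=\frac{\sqrt N}{\sigma}\int_0^s\varepsilon_{i(y)}\,dy,\qquad V_n(s)=\frac1{\sigma^2}\int_0^sr_{i(y)}^2\,dy .$$
Then $G_n\le\Gamma_n$, and $G_n$ is convex with left derivative $(q_{i(s)}-c_n)/\tau$. The noise part of $\Gamma_n$ is $\gamma W_n$.

The conjugate function $h_n(z)=\max_{s\in D_n}\{zs-G_n(s)\}$ has right derivative
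$$f_n(z)=\big(nF(c_n+\tau z)-k\big)/N,$$
and the maximum is attained at $s=f_n(z)$. Thus
$$j_n(z):=\frac a{\tau^2}J(c_n+\tau z)=\Gamma_n(f_n(z))-zf_n(z)+h_n(z).\tag{A.4}$$
With $b_n(z)=aB(c_n+\tau z)/\tau^3$, Lemma A.1 becomes
$$\int_z^{z'}j_n=\lambda_n\big[V_n(f_n(z'))-V_n(f_n(z))\big]-b_n(z')+b_n(z).\tag{A.5}$$
Each $o_i$ has integral $\nu^2r_i^2/2$ and is supported within distance $\nu|r_i|$ of $q_i$. With $\eta=\nu n^{2\kappa}/\tau\to0$ we therefore also have, for $z<z'$,
$$\lambda_n\big[V_n(f_n(z'-\eta))-V_n(f_n(z+\eta))\big]\le\int_z^{z'}j_n\le\lambda_n\big[V_n(f_n(z'+\eta))-V_n(f_n(z-\eta))\big].\tag{A.6}$$

**Lemma A.3** *Suppose that $\lambda_n\to\lambda<\infty$, that $|\gamma W_n(s)|\le C(1+|s|)$ on $D_n$, and that $\gamma W_n\to w$ locally uniformly. Then $\Gamma(s)=s^2/2+w(s)$ has a $\lambda$-minorant $G$, and $G_n\to G$ locally uniformly.*

*If $w=0$ and $\lambda=1$, then $G(s)=s^2/2-1$, and $f_n(z)\to z$ and $j_n(z)\to1$ locally uniformly.*

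**Proof.** By (A2), $\Gamma_n\to\Gamma$ locally uniformly. Moreover $\Gamma_n(s)\ge s^2/4-C(1+|s|)$ as long as $t_n+\tau s/a\in U$. Since $h_n\ge-G_n(0)\ge0$, equation (A.4) gives
$$j_n(z)\ge\tfrac14f_n(z)^2-C(1+|f_n(z)|)-|zf_n(z)|\quad\text{if }F(c_n+\tau z)\in U.\tag{A.7}$$

*Step 1: $\Theta_n=\sup_z|f_n(z)|/(1+|z|)$ is bounded.* Suppose that $\Theta_n\to\infty$ along a subsequence. Choose $z_n$ with
$$y_n=|f_n(z_n)|\ge\Theta_n(1+|z_n|)/2 .$$
Since $y_n\le a/\tau$, we have $\tau z_n\to0$. Hence (A.3) and (A.7) apply on $[z_n-1,z_n+1]$. On that interval $|f_n|\le\Theta_n(2+|z_n|)\le4y_n$.

Suppose that $f_n(z_n)>0$; otherwise use the interval to the left of $z_n$ in what follows. On $[z_n,z_n+\frac12]$ we have $f_n\ge y_n$, and so $j_n\ge y_n^2/8$ for large $n$, by (A.7). Now (A.6) and (A.3) give
$$y_n^2/16\le C(1+y_n),$$
which contradicts $y_n\to\infty$.

*Step 2: passage to the limit.* By Step 1, (A.3) and (A.6), $\int_0^1j_n$ is bounded. By (A.4), so is $h_n(0)$. Every subsequence therefore has a further subsequence along which $h_n\to h$ locally uniformly, with $h$ finite and convex. Along it, $f_n$ converges to the right derivative $f$ of $h$ at all continuity points of $f$.

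At these points $j_n\to j=\Gamma(f)-zf+h$, and $j_n$ is locally uniformly bounded. From (A.3) and (A.6) we obtain
$$\int_z^{z'}j=\lambda\big(f(z')-f(z)\big)\tag{A.8}$$
for continuity points $z<z'$. If $\lambda>0$, this shows that $f$ is locally Lipschitz.

*Step 3: identification.* The inequality $h_n(z)\ge zs-\Gamma_n(s)$ passes to the limit. Hence the conjugate $G$ of $h$ is finite and satisfies $G\le\Gamma$. Since $h$ is finite, $G'(s)\to\pm\infty$ as $s\to\pm\infty$.

By convex duality, $j=(\Gamma-G)\circ f$, and $dG'$ is the image of Lebesgue measure under $f$. For continuous $\varphi$ with compact support, (A.8) therefore gives
$$\int\varphi\,(\Gamma-G)\,dG'=\int\varphi(f(z))j(z)\,dz=\lambda\int\varphi(s)\,ds .$$
So $G$ is a $\lambda$-minorant. By Lemma 3.3 it does not depend on the subsequence.

For bounded $s$, the supremum in $G_n(s)=\sup_z\{zs-h_n(z)\}$ is attained in a fixed bounded set for large $n$, because $f(z)\to\pm\infty$ as $z\to\pm\infty$. Thus $G_n\to G$ locally uniformly.

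For the last assertion, note that $s^2/2-1$ is a $1$-minorant of $s^2/2$. Then $f(z)=z$ is continuous, so the monotone functions $f_n$ converge locally uniformly. By (A.4), so do the $j_n$. □

For $\nu\asymp n^{-2/5}$ the term $b_n$ in (A.5) can be of the same order as the estimation error. The next lemma shows that it is asymptotically constant.

**Lemma A.4** *In case (ii), suppose that $\ell A_n\to0$ and that $j_n\to1$ uniformly on $|z|\le A_n+1$. Then*
$$\sup_{|z|\le A_n}\Big|\frac{B(c_n+\ell z)}{\nu^2}-\frac{E\varepsilon_1^3}{6a}\Big|\to0 .$$

**Proof.** Take any sequence $c_n'$ with $|c_n'-c_n|\le A_n\ell$. Let $\pi_n$ put mass $1/(n\nu)$ on each point $((q_i-c_n')/\nu,\,r_i)$, and let $\mu_n$ be its first marginal. By Lemma A.1 and the hypothesis, for each fixed $y$,
$$\int\chi(u-y,w)\,d\pi_n=\frac{J(c_n'+\nu y)}{\nu}\to\frac{\sigma^2}{2a},\qquad\frac{B(c_n')}{\nu^2}=\frac12\int\operatorname{sgn}(w)\chi(u,w)^2\,d\pi_n.\tag{A.9}$$

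We first bound $\pi_n$. Choose $\rho>0$ with $P(\varepsilon_1>3\rho)\ge\rho$. For $|c-c_n|\le(A_n+1)\ell$, the set $I=\{i:c-\rho\nu<q_i\le c\}$ is an index interval on which $r_i=\varepsilon_i+o(1)$ uniformly.

By (A.1), at least $\rho|I|-n^\kappa|I|^{1/2}$ of its members have $r_i>2\rho$, and hence $o_i(c)\ge\rho\nu$. Since $J(c)\le C\nu$ and $n\nu\ge n^{1/3}$, it follows that $|I|\le Cn\nu$. Using (A.1) for fourth powers and $\nu n^{2\kappa}=o(\ell)$, we get
$$\int_{[y,y+1]\times\mathbb R}(1+w^4)\,d\pi_n\le C\qquad\text{for }|y|\le2n^{2\kappa}.\tag{A.10}$$

Along a subsequence, $\mu_n$ converges vaguely to a measure $\mu$ with $\sup_y\mu([y,y+1])<\infty$. Intervals of values of $u$ correspond to intervals of indices. Hence (A.1) for indicators shows that $\pi_n\to\mu\otimes P^{\varepsilon_1}$ vaguely.

We have $\chi(u,w)\le|w|I\{|w|\ge|u|\}$, so that $\chi+\chi^2\le C(1+w^4)/(1+u^2)$. Also $|w|<n^{2\kappa}$ on the support of $\pi_n$. By (A.10), the contributions of large $|u|$ and of large $|w|$ to the integrals in (A.9) are therefore uniformly small. The functions $\chi$ and $\operatorname{sgn}(w)\chi^2$ are continuous off the line $u=0$.

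For every $y$ that is not an atom of $\mu$ we obtain
$$\int\bar\chi(u-y)\,d\mu(u)=\frac{\sigma^2}{2a},\qquad\text{where }\ \bar\chi(u)=E\chi(u,\varepsilon_1)=E(u+\varepsilon_1)_+-u_+ .$$
The function $\bar\chi$ is nonnegative with integral $\sigma^2/2$. Its Fourier transform at $\omega\ne0$ is $(1-Ee^{\mathrm i\omega\varepsilon_1})/\omega^2$, which does not vanish by (A3).

By Wiener's theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R)$ (Rudin, 1991, Chapter 9). For continuous $\varphi$ with compact support, the bounded function $\varphi*(\mu-du/a)$ annihilates all translates of $\bar\chi$. It is therefore zero, and $\mu=du/a$.

The second integral in (A.9) now converges as well. Since $\int\chi(u,w)^2du=|w|^3/3$, we find $B(c_n')/\nu^2\to E\varepsilon_1^3/(6a)$. The limit does not depend on the subsequence or on $c_n'$. □

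### A.3 Proof of main results

**Proof of Theorem 4.1.** Take $k=\lceil nx_0\rceil$, or more generally any $k$ with $t_n-x_0=O(n^{-1/2})$. Then $c_n-m(x_0)$ is negligible in both parts.

Extend $W_n$ constantly outside $D_n$. Donsker's theorem and Kolmogorov's maximal inequality on dyadic blocks show that $W_n\to W$ in distribution for the norm $\sup_s|w(s)|/(1+|s|)$. The process $W_n$ determines the errors. By Skorokhod's representation and the Borel–Cantelli lemma, we may assume that almost surely $W_n\to W$ in this norm and $\Omega_n$ holds eventually. We fix such an outcome.

**(i).** Lemma A.3 shows that $G_\lambda$ exists and that $G_n\to G_\lambda$ locally uniformly. Uniqueness is Lemma 3.3. Every $\lambda\ge0$ arises for some choice of $\nu_n$, so this also proves the first assertion of the theorem.

For fixed $s_0$, the function $G_\lambda(s_0+s)-s_0^2/2-W(s_0)-s_0s$ is the $\lambda$-minorant of $s^2/2+W(s_0+s)-W(s_0)$. Hence the probability that $G_\lambda$ is not differentiable at $s_0$ does not depend on $s_0$. A convex function has only countably many such points, so this probability is zero by Fubini's theorem.

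Convexity now gives, almost surely,
$$(q_k-c_n)/\delta=G_n'(0)\to G_\lambda'(0),\qquad aR(t_n)/\delta^2=-G_n(0)\to-G_\lambda(0).$$

**(ii).** Lemma A.3 applies with $w=0$ and $\lambda=1$. It gives $aR(t_n)/\ell^2=-G_n(0)\to1$, which is the second assertion. For the first, we may assume by passing to subsequences that $\ell/\gamma\to\beta\in[0,\infty)$. Put $A=\gamma^{-1/4}$ and $\phi(z)=f_n(z)-z$.

*Step 1: a growing window.* We claim that
$$\sup_{|z|\le A+1}\big(|\phi(z)|+|j_n(z)-1|\big)\to0.\tag{A.11}$$
Given $|z_n|\le A+1$, move the centre from $k$ to $k+Ns_n$, where $s_n=\lfloor Nz_n\rfloor/N$. The noise term becomes $\gamma(W_n(s_n+s)-W_n(s_n))$, which is bounded by $C\gamma A(1+|s|)=o(1)(1+|s|)$. The level $c_n$ becomes $c_n+\ell z_n'$, where
$$z_n'-s_n=O(\ell A^2+n^{-1/2}A)=o(1).$$
The functions $f_n$ and $j_n$ become $f_n(z_n'+\cdot)-s_n$ and $j_n(z_n'+\cdot)$. Lemma A.3 at the new centre yields $\phi(z_n)\to0$ and $j_n(z_n)\to1$. This proves (A.11).

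*Step 2: the error terms.* By (A.11), $q_i-m_i=o(\ell)$ uniformly over the indices with $|q_i-c_n|\le A\ell$. Moreover $n^\kappa N^{-1/2}=n^\kappa\ell\gamma/\sigma=o(\gamma)$. Since $\nu^2/\ell^3=O(\ell)$, Lemma A.4 gives $b_n(z)-b_n(0)=o(\ell)$ uniformly for $|z|\le A$.

Inserting these bounds and (A.3) into (A.5), we obtain, uniformly for $|z|\le A$,
$$\int_0^z(j_n-1)=\phi(z)-\phi(0)+\Delta(z),\qquad|\Delta(z)|\le o(\gamma)(1+|z|).\tag{A.12}$$
Taylor's formula gives, uniformly for $|s|\le A+1$,
$$\xi(s):=\Gamma_n(s)-\frac{s^2}2=\gamma W_n(s)+\frac{\ell\,m''(x_0)}{6a^2}s^3+o(\gamma)(1+|s|)^3.\tag{A.13}$$
The remainder includes the discretization error $O(|s|/(n\ell))$ and the term $O(n^{-1/2}s^2)$ caused by $t_n\ne x_0$.

*Step 3: linearization.* Put
$$u(z)=h_n(z)-\frac{z^2}2-1,\qquad g=\frac{\phi^2}2+\xi\circ f_n,\qquad\tilde\phi=\phi+\Delta .$$
Equation (A.4) reads $j_n-1=u+g$. By (A.12), the functions $\tilde\phi$ and $u$ are absolutely continuous, and almost everywhere
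$$\tilde\phi'=u+g,\qquad u'=\tilde\phi-\Delta .$$
By (A.11)–(A.13), both $\tilde\phi$ and $u$ are bounded at $\pm A$. Solve the equation for $\tilde\phi+u$ backwards from $A$, and the equation for $\tilde\phi-u$ forwards from $-A$. Averaging the results gives, for $|z|\le A$,
$$\tilde\phi(z)=\frac12\int_{-A}^Ae^{-|y-z|}\big[\operatorname{sgn}(z-y)g(y)+\Delta(y)\big]dy+O(e^{|z|-A}).\tag{A.14}$$

Let $M=\sup_{|z|\le A}e^{-|z|/2}|\phi(z)|$. From (A.11) and (A.13), $|g(y)|\le(o(1)M+C\gamma)e^{|y|/2}$. Then (A.14) yields
$$M\le o(1)M+C\gamma+Ce^{-A/2},$$
and so $M=O(\gamma)$. Together with (A.11) this shows that $\phi(y)^2\le o(\gamma)e^{|y|/2}$.

Divide (A.14) by $\gamma$ and use (A.13) and dominated convergence. For each fixed $x$ we obtain $\phi(\gamma x)/\gamma\to-Z$, where
$$Z=\frac12\int e^{-|s|}\operatorname{sgn}(s)\Big(W(s)+\frac{\beta m''(x_0)}{6a^2}s^3\Big)ds=\frac12\int e^{-|s|}\,dW(s)+\frac{\beta m''(x_0)}{a^2}.$$
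Thus $f_n(\gamma x)/\gamma\to x-Z$. Since $q_k\le c_n+\ell z$ holds if and only if $f_n(z)\ge0$, it follows that
$$(q_k-c_n)/(\ell\gamma)\to Z .$$
The stochastic integral term in $Z$ is $N(0,\frac14)$, and $\ell\gamma=\sigma\sqrt{a/(n\ell)}$. After subtracting $\ell^2m''(x_0)/a^2$, the limit no longer depends on $\beta$. This proves (ii). □

**Proof of Corollary 4.2.** Take $m(x)=x$ and standard normal errors. Let $\lambda_j\to\lambda\in[0,\infty]$, and put $d_j=\max(1,\lambda_j^{1/4})$. By Theorem 4.1(i) we can choose $n_j\uparrow\infty$ and step lengths $\nu_j\le n_j^{-1/2}$ with $\ell^2/\delta^2\to\lambda$ as follows. We require $|\ell^2/\delta^2-\lambda_j|\le1/j$, and that the laws of
$$d_j\big(\hat m_{\nu_j}(x_0)-x_0\big)/\delta\qquad\text{and}\qquad d_jG_{\lambda_j}'(0)$$
are within $1/j$ in the Prohorov metric. Along this sequence apply part (i) of the theorem if $\lambda<\infty$, and part (ii) if $\lambda=\infty$. In the latter case use $n\ell\delta^2=\sigma^2a\,\ell/\delta\sim\sigma^2a\lambda_j^{1/2}$. □

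**Proof of Corollary 5.1.** Lemma A.2 gives $\hat\sigma\to\sigma$ in probability. By Theorem 4.1(ii), the quantity under the square root is $\sigma^2a(4n\ell)^{-1}(1+o_P(1))$. The bias is negligible because $n\ell^5\to0$. □

## B References

D. Anevski and A.-L. Fougères (2019). *Limit properties of the monotone rearrangement for density and regression function estimation.* Bernoulli 25, 549–583.

M. Birke and N. Neumeyer (2013). *Testing monotonicity of regression functions – an empirical process approach.* Scand. J. Statist. 40, 438–454.

Y. Brenier (2013). *Rearrangement, convection, convexity and entropy.* Phil. Trans. R. Soc. A 371, 20120343.

Y. Brenier (2014). *Approximation of a simple Navier–Stokes model by monotonic rearrangement.* Discrete Contin. Dyn. Syst. 34, 1285–1300.

H. D. Brunk (1970). *Estimation of isotonic regression.* In: Nonparametric Techniques in Statistical Inference. Cambridge University Press.

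P. Bühlmann and B. Yu (2003). *Boosting with the $L_2$ loss: regression and classification.* J. Amer. Statist. Assoc. 98, 324–339.

V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). *Improving point and interval estimators of monotone functions by rearrangement.* Biometrika 96, 559–575.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

E. Mammen (1991). *Estimating a smooth monotone regression function.* Ann. Statist. 19, 724–740.

J. K. Pal and M. Woodroofe (2007). *Large sample properties of shape restricted regression estimators with smoothness adjustments.* Statist. Sinica 17, 1601–1616.

W. Rudin (1991). *Functional Analysis.* 2nd ed., McGraw-Hill, New York.

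A. W. van der Vaart and M. J. van der Laan (2003). *Smooth estimation of a monotone density.* Statistics 37, 189–203.
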